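# Model selection with self-masked covariates and an unknown missingness mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sign recovery in a sparse linear model whose Gaussian covariates are missing not at random. Each entry is masked with a probability that depends on its own value. This dependence is unknown and arbitrary, so whole ranges of values may never be seen and no row need be complete. We determine the sample size needed, up to logarithmic factors, and attain it in polynomial time. Let $\gamma$ be the smallest nonzero coefficient relative to the standard deviation of the response. For standardized covariates the answer is $\gamma^{-2}$, as with complete data. When their means and variances are unknown, it is $\gamma^{-4}$. For $s$ coefficients of comparable size, these are $s$ and $s^2$. Neither result requires knowledge of the correlations or the noise level, or an incoherence condition.

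## 1 Introduction

Let $x\in\mathbb R^p$ and $y\in\mathbb R$ follow the linear model
$$y=x^T\beta^0+\epsilon, \tag{1}$$
possibly with an intercept, where $\beta^0$ has support $S$ of size $s$. We observe $n$ independent rows $(x,y)$ in which some entries of $x$ are replaced by NA. Write $R_j=1$ if $x_j$ is observed and $R_j=0$ otherwise. The covariates are *self-masked* if, given $(x,y)$, the $R_j$ are independent and
$$\mathbb P(R_j=1\mid x,y)=q_j(x_j). \tag{2}$$
This is a missing-not-at-random (MNAR) mechanism. It covers detection limits, saturation and reluctance to report extreme values. We ask how many rows are needed to recover $\operatorname{sign}(\beta^0)$ when the functions $q_j$ are unknown.

**Related literature.** Descloux et al. (2020) proposed to select variables without modelling the mechanism. Their Robust Lasso-Zero treats imputation errors as a sparse corruption of $y$, and they test it on Gaussian designs with a logistic version of (2). Their theorems concern corrupted responses rather than imputed designs. Moreover, the corruption is sparse only if most rows are complete on $S$. With a fixed rate of missing entries, the proportion of such rows typically decays exponentially in $s$.

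For entries missing completely at random (MCAR), one can correct the Gram matrix instead (Loh and Wainwright, 2012; Rosenbaum and Tsybakov, 2013). Risebrow and Berrett (2026) give recent minimax rates. At the other extreme, an adversary who sees entire rows can prevent estimation in dimension $s$ by erasing a fraction of order $s^{-1/2}$ of each column (Diakonikolas et al., 2026).

Under self-masking, Mohan et al. (2018) and Sportisse et al. (2020) identify means and variances in Gaussian models by regressing other variables on the masked one. We use this idea in Section 3. Li et al. (2023) obtain nonparametric identification under positivity and completeness conditions. Zhao et al. (2018) select variables under nonignorable missingness from the complete cases. The closest finite-sample result is that of Bhattacharyya et al. (2025). For *known* censoring sets, they estimate a Gaussian covariance matrix pair by pair, and learn the distribution from about $p^2$ rows.

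**Contributions.** We allow arbitrary measurable $q_j$, with no smoothness or positivity. We prove the following bounds on the number of rows needed for sign recovery, up to constants.

| Means and variances of $x$ | Necessary | Sufficient, in polynomial time |
|---|---|---|
| known | $\gamma^{-2}\log p$ | $\gamma^{-2}\log(1/\gamma)\log(np)$ |
| unknown | $\gamma^{-4}$ | $\gamma^{-4}\log(1/\gamma)\log(np)$ |

The first line covers the well-conditioned Gaussian designs of Descloux et al. (2020). There we also attain the usual estimation rate $\sqrt{s\log(np)/n}$. To our knowledge, no guarantee with a sample size nearly linear in $s$ was available for correlated covariates under unknown self-masking.

The second line shows that standardization, which is harmless under MCAR, carries real information under MNAR. Without it the covariance matrix need not be identifiable. The signs can still be recovered, and we find the cost.

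**Organization.** Section 2 defines the estimator and treats standardized covariates. Section 3 treats unknown means and variances, and Section 4 discusses the limits of the results. Proofs are in the appendices.

**Notation.** For $x\sim\mathcal N(\mu,\Sigma)$, put $v_j=\Sigma_{jj}$, $D=\operatorname{diag}(v_j)$, $g_j=(x_j-\mu_j)/\sqrt{v_j}$ and $\rho_{jk}=\mathbb Eg_jg_k$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The monic Hermite polynomials are $\mathrm{He}_r$, and $\ell=\log(np)$.

The rows are split into *batches*. A batch of size $m$ consists of $m$ pairs of rows, and a prime marks the second row of a pair. We write $\mathbb E_m$ for the average over a batch, and $\widehat{\operatorname{Cov}}(f,g)=\frac12\mathbb E_m[(f-f')(g-g')]$. Expectations of quantities built from earlier batches are conditional on those batches.

## 2 Moment-matching recoding

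We make the following assumptions, for fixed $\kappa\ge1$ and $\alpha\in(0,1)$:

1. $x\sim\mathcal N(\mu,\Sigma)$, with $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ and $\|\mu\|_\infty\le\kappa$;
2. $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$, with $\sigma\geq0$ and $\operatorname{Var}(y)>0$;
3. the mechanism is (2), and $\mathbb P(R_j=1)\ge\alpha$ for every $j$.

Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\kappa$ and $\alpha$. The covariates are *standardized* if $\mu=0$ and $D=I$. For sign recovery we assume, for some $\gamma\in(0,1/2]$, that
$$\min_{j\in S}|\beta_j^0|\ge\gamma\,\operatorname{sd}(y). \tag{3}$$
If the nonzero coefficients have comparable sizes and $\sigma=O(\|\beta^0\|)$, one can take $\gamma\asymp s^{-1/2}$.

### 2.1 The method in a nutshell

Replace a missing entry by $0$ and an observed entry by a polynomial in its value. Call the result $Z_j$. For $j\ne k$, Mehler's formula gives
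$$\operatorname{Cov}(Z_j,Z_k)=\sum_{r\ge1}\frac{\rho_{jk}^r}{r!}a_{jr}a_{kr},\qquad a_{jr}=\mathbb E[Z_j\mathrm{He}_r(g_j)]. \tag{4}$$
For standardized covariates, a quadratic polynomial can achieve $a_{j1}=1$ and $a_{j2}=0$. Then $\operatorname{Cov}(Z)=\Sigma+N$, where $N_{jk}=O(|\rho_{jk}|^3)$ off the diagonal.

Since $\sum_k\rho_{jk}^2=O(1)$, the rows of $N$ are approximately sparse. Missing values thus become a sparse corruption of the Gram matrix, even when every row of the data is incomplete. This corruption can be estimated in spectral norm with only a logarithmic dependence on $p$.

### 2.2 Definition of the estimator

Choose a constant $B$ with $\mathbb P(|x_j|>B)\le\alpha/2$, and declare missing all entries outside $[-B,B]$. The data remain self-masked. We use two building blocks.

*Dual polynomials.* For a degree $d\in\{2,5\}$, let $\hat H_j=(\mathbb E_m[R_jx_j^{r+u}])_{0\le r,u\le d}$ and define
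$$Z_j^{(r)}=R_j\sum_{u=0}^d(\hat H_j^{-1})_{ru}\,x_j^u. \tag{5}$$

*Density ratios.* Let $\pi_{jk}$ be the logarithm of the ratio between the joint density of $(x_j,x_k)$ and the product of its marginals. Explicitly,
$$\pi_{jk}(a,b)=\text{const}+\theta_{jk}(a-\mu_j)(b-\mu_k)-\tfrac12\psi_j(a-\mu_j)^2-\tfrac12\psi_k(b-\mu_k)^2, \tag{6}$$
where, with $\rho=\rho_{jk}$,
$$\theta_{jk}=\frac{\rho}{(1-\rho^2)\sqrt{v_jv_k}},\qquad \psi_i=\frac{\rho^2}{(1-\rho^2)v_i}\quad(i=j,k).$$
The factors $q_j,q_k$ cancel in the corresponding ratio of observed densities. This is the invariance behind pairwise pseudo-likelihood (Liang and Qin, 2000). We use the criterion of Nguyen et al. (2010),
$$\hat\pi_{jk}\in\arg\min_\pi\ \mathbb E_m\big[R_jR_k'\,e^{\pi(x_j,x_k')}-R_jR_k\,\pi(x_j,x_k)\big], \tag{7}$$
over quadratic polynomials whose coefficients are bounded by a large constant.

Let $\nu\ge\sqrt{\ell/m}$ be a resolution parameter. Let $\tilde\theta_{jk}$ be the coefficient of $ab$ in $\hat\pi_{jk}$, soft-thresholded at $C\nu$. Finally, put
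$$\mathsf r(t)=\frac{2t}{1+\sqrt{1+4t^2}},\qquad K(\rho,a,b)=\sum_{r\ge3}\frac{\rho^{r-3}}{r!}\mathrm{He}_r(a)\mathrm{He}_r(b).$$
The function $\mathsf r$ inverts $\rho\mapsto\rho/(1-\rho^2)$. By Mehler's formula, $K$ has a closed form and is smooth on $(-1,1)\times\mathbb R^2$.

> **Algorithm 1 (recoding).** Use a new batch at each step.
> 1. Compute (5) with $d=2$, and set $Z_j=Z_j^{(1)}$.
> 2. Solve (7) for all pairs, and set $\hat\rho_{jk}=\mathsf r(\tilde\theta_{jk})$.
> 3. Set $\hat N_{jj}=\widehat{\operatorname{Cov}}(Z_j,Z_j)-1$ and, for $j<k$,
> $$\hat N_{jk}=\hat N_{kj}=\hat\rho_{jk}^3\,\mathbb E_m[Z_jZ_k'K(\hat\rho_{jk},x_j,x_k')].$$

Let $\eta=1/(2\kappa)$ and $h=1/(8\kappa^2)$. Let $\mathcal P$ be the projection onto the Euclidean ball of radius $3\sqrt\kappa$. We apply coordinatewise the firm threshold of Gao and Bruce (1997),
$$\phi_\tau(u)=\operatorname{sign}(u)\min\{|u|,(1+h)(|u|-\tau)_+\}.$$
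Nonconvex rules of this kind are known to remove incoherence conditions (Loh and Wainwright, 2017).

> **Algorithm 2 (selection).** Given thresholds $\tau_1,\dots,\tau_L$:
> 1. On one batch, compute the mean $\bar y$ and variance $\hat V$ of the responses. In all other rows, replace $y$ by $(y-\bar y)/\hat V^{1/2}$ plus an independent $\mathcal N(0,1)$ variable.
> 2. Run Algorithm 1.
> 3. Start from $\beta^{(0)}=0$. For $t=1,\dots,L$, use a new batch to compute
> $$G_t=\widehat{\operatorname{Cov}}(Z,\,y-Z^T\beta^{(t-1)})+\hat N\beta^{(t-1)},\qquad \beta^{(t)}=\mathcal P\phi_{\tau_t}(\beta^{(t-1)}+\eta G_t).$$
> 4. Return $\hat\beta=\hat V^{1/2}\beta^{(L)}$, and the signs of $\beta^{(L)}$ hard-thresholded at $2\tau_L$.

### 2.3 Theoretical guarantees for standardized covariates

**Theorem 1.** *Suppose Assumptions 1–3 hold, the covariates are standardized and $n\ge C\ell$. Run Algorithm 1 with $m=\lfloor n/6\rfloor$ and $\nu=\sqrt{\ell/m}$. With probability at least $1-1/n$, the vector $Z-\mathbb EZ$ formed from a new row is sub-Gaussian with constant $C$, and*
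$$\|\operatorname{Cov}(Z)-\hat N-\Sigma\|\le C\sqrt{\ell/n},\qquad \|\operatorname{Cov}(Z,y)-\Sigma\beta^0\|\le C\sqrt{\ell/n}\,\|\beta^0\|.$$

*Proof.* See Appendix A.

The spectral norm matters here. An entrywise bound of the same order controls each normal equation only up to $\sqrt{\ell/n}\,\|\beta^0\|_1$. For $s$ comparable coefficients, this would call for at least $s^2$ rows. Entrywise Taylor expansions serve a related purpose for rank correlations in Wegkamp and Zhao (2016).

**Theorem 2.** *Consider the models satisfying Assumptions 1–3 with standardized covariates.*

***Sufficient condition.*** *If (3) holds and*
$$n\ge C\gamma^{-2}\log(1/\gamma)\log(np),$$
*then Algorithm 2 returns $\operatorname{sign}(\beta^0)$ with probability at least $1-1/n$. It is run with equal batches, $L=\lceil C\log(1/\gamma)\rceil$ and $\tau_t=h\gamma/4$. The conclusion persists if standardization is weakened to $\max_j(|\mu_j|+|v_j-1|)\le c\gamma$.*

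***Necessary condition.*** *If $p\ge4$ and $n\le\gamma^{-2}\log(p)/8$, every procedure fails with probability at least $1/4$ on some model satisfying (3), even with complete data.*

***Estimation.*** *If $n\ge C\ell$, a version of Algorithm 2 with growing batches, which uses neither $s$ nor (3), satisfies*
$$\|\hat\beta-\beta^0\|\le C\operatorname{sd}(y)\sqrt{\max(s,1)\log(np)/n}$$
*with probability at least $1-1/n$.*

*Proof.* See Appendix B.

## 3 Model selection with unknown means and variances

One can always standardize a column by its observed entries. Given $R_j=1$, the density of $g_j$ is at most $1/\alpha$ times the standard normal density. The observed mean is therefore within $O(\sqrt{v_j})$ of $\mu_j$, and the observed variance is of order $v_j$. Thus Assumption 1 only restricts the correlation matrix in any essential way. However, this standardization has a bias of constant order.

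**Theorem 3.** *Consider the models satisfying Assumptions 1–3 and (3), with $\mu$, $\Sigma$, $\sigma$ and all $q_j$ unknown.*

***Necessary condition.*** *Let $\kappa\ge11$, $\gamma\le c$ and $p\ge\gamma^{-2}$. If $n\le c\gamma^{-4}$, every procedure fails to recover $S$ with probability at least $1/4$ on one of two fixed models. Both have $\mu=0$ and $\max_j|v_j-1|\le C\gamma$, and one of them is MCAR.*

***Sufficient condition.*** *If*
$$n\ge C\gamma^{-4}\log(1/\gamma)\log(np),$$
*a polynomial-time procedure returns $\operatorname{sign}(\beta^0)$ with probability at least $1-1/\log(np)$.*

*Proof.* See Appendices C and D.

In particular, the tolerance $c\gamma$ in Theorem 2 is sharp up to the constant.

The procedure estimates the means and variances before running Algorithm 2. An active covariate has correlations of total Euclidean size $\lambda\ge c\gamma$ with $y$ and the other covariates. Its variance affects the observed law at order $\lambda^2$. With $\gamma^{-4}$ rows, such a variance may be estimable only to constant accuracy, far from the accuracy $c\gamma$ that Theorem 2 asks for. We construct estimates whose *biases* are at most $c\gamma$, and whose fluctuations cancel across covariates in the normal equations.

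## 4 Summary and discussion

For $s$ coefficients of comparable size, model selection under arbitrary self-masking takes about $s$ rows if the scales of the covariates are known, and about $s^2$ rows if they are not.

Logarithmic gaps remain. The bound $\gamma^{-4}$ is a worst case over the sparsity, attained at $s\asymp\gamma^{-2}$, and we do not determine the rate for smaller $s$. Gaussianity is what allows extrapolation into unobserved ranges, and we also rely on the conditional independence in (2). The tuning uses $\kappa$, $\alpha$ and $\gamma$. The constants are not optimized, and we report no numerical experiments.

## Appendix A. Proof of Theorem 1

Throughout, $\sqrt{\ell/m}\le\nu\le c$. By Bernstein's inequality, a batch average of variables with bounded sub-exponential norm is within $C\nu$ of its mean. With probability at least $1-n^{-3}$, this holds simultaneously for any $(np)^{O(1)}$ such averages fixed before the batch is seen. We work on the intersection of these events over all batches, which has probability at least $1-1/n$. The standard concentration inequalities used below are in Boucheron et al. (2013).

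Represent a row as
$$x=\xi+\kappa^{-1/2}\omega,\qquad R_j=\mathbf 1\{U_j<q_j(x_j)\}.$$
Here $\xi\sim\mathcal N(\mu,\Sigma-\kappa^{-1}I)$, $\omega\sim\mathcal N(0,I)$ and the uniform variables $U_j$ are all independent. A *feature* of column $j$ is a function of $(R_j,R_jx_j)$ bounded by $C$.

Given $\xi$, features of distinct columns are independent. The conditional mean of a feature is a Gaussian convolution of a bounded function, evaluated at $\xi_j$. Hence the conditional mean and variance have bounded first and second derivatives.

**Lemma 1.**

*(a) For features $f_j$, the sum $\sum_ja_j(f_j-\mathbb Ef_j)$ is sub-Gaussian with variance proxy $C\|a\|^2$.*

*(b) Let $F$ be a bounded function of the observed covariates. Let $F^{\langle j\rangle}$ be its value after resampling $(\omega_j,U_j)$. Then $\operatorname{Var}F\le C\sum_j\mathbb E(F-F^{\langle j\rangle})^2$.*

*(c) Let $T$ be a bounded function of the observations in a set of columns $J\not\ni k$, and put $T_{[r]}=\mathbb E[T\,\mathrm{He}_r(g_k)]$. Then*
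$$\mathbb E[T\mid x_k,R_k]=\sum_{r\ge0}T_{[r]}\mathrm{He}_r(g_k)/r!.$$
*For $u\ge1$, the sum of the terms with $r\ge u$ has $L^2$ norm at most $(C\|\Sigma_{Jk}\|)^u\operatorname{sd}(T)$. Moreover $T_{[r]}=\mathbb E\,\partial_e^r\,\mathbb E[T\mid\xi]$, where $\partial_e$ is the derivative in the direction $e=\Sigma_{Jk}/\sqrt{v_k}$.*

*Proof.* (a) Apply Hoeffding's lemma given $\xi$. The conditional mean is a $C\|a\|$-Lipschitz function of $\xi$, so Gaussian concentration applies to it.

(b) The Efron–Stein inequality bounds $\mathbb E\operatorname{Var}(F\mid\xi)$. Since $F^{\langle j\rangle}$ is independent of $\omega_j$ given $\xi$,
$$\partial_j\mathbb E[F\mid\xi]=\sqrt\kappa\,\mathbb E[(F-F^{\langle j\rangle})\omega_j\mid\xi].$$
The Cauchy–Schwarz and Gaussian Poincaré inequalities then bound $\operatorname{Var}\mathbb E[F\mid\xi]$.

(c) Given $x_k$, the variables $T$ and $R_k$ are independent, which gives the expansion. Write $g_k=tg+\sqrt{1-t^2}\,g^\perp$ with standard normal $g,g^\perp$, where $g$ is affine in $x_J$ and $g^\perp$ is independent of $(x_J,U_J)$. We have $0\le t\le\min(1,C\|\Sigma_{Jk}\|)$ and $T_{[r]}=t^r\mathbb E[T\,\mathrm{He}_r(g)]$. Bessel's inequality gives the tail bound. Finally, $T$ and $g_k$ are independent given $\xi$, and $\operatorname{Cov}(\xi_J,g_k)=e$. Gaussian integration by parts gives the last formula. ∎

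**Lemma 2.** *The $Z_j^{(r)}$ are features, and*
$$\mathbb E[Z_j^{(r)}x_j^u]=\mathbf 1\{r=u\}+O(\nu),\qquad 0\le r,u\le d. \tag{8}$$
*The coefficients of $\hat\pi_{jk}-\pi_{jk}$ are $O(\nu)$. Consequently $\tilde\theta_{jk}$ lies between $0$ and $\theta_{jk}$, within $C\nu$ of the latter.*

*Proof.* The law of $x_j$ on the event $R_j=1$ has bounded density, mass at least $\alpha/2$ and support in $[-B,B]$. Let $P$ be a polynomial of degree at most $5$ with a unit coefficient vector. By Remez's inequality, the Lebesgue measure of $\{|P|\le t\}\cap[-B,B]$ tends to zero with $t$, uniformly in $P$. Hence $H_j:=\mathbb E\hat H_j\succeq cI$. Since $\hat H_j=H_j+O(\nu)$, we get $\|\hat H_j^{-1}\|\le C$ and $\hat H_j^{-1}H_j=I+O(\nu)$. This proves the first assertion.

For every polynomial $P$,
$$\mathbb E[R_jR_k'(Pe^{\pi_{jk}})(x_j,x_k')]=\mathbb E[R_jR_kP(x_j,x_k)].$$
So the gradient of (7) at $\pi_{jk}$ is an average of bounded centred vectors, and is $O(\nu)$. On the whole constraint set, the Hessian dominates $c$ times the empirical Gram matrix of the six monomials in $(x_j,x_k')$, weighted by $R_jR_k'$. The mean of that matrix is a principal submatrix of $H_j\otimes H_k$. The criterion is therefore $c$-strongly convex, and its minimizer is within $C\nu$ of $\pi_{jk}$. ∎

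Theorem 1 follows from Lemma 1(a) and the case $\mu=0$, $D=I$ of the next lemma.

**Lemma 3.** *Under Assumptions 1–3, let $\delta=\|\mu\|_\infty+\max_{j\ne k}|\rho_{jk}|\,|v_k-1|$ and $\Gamma=\operatorname{Cov}(Z)-\hat N$. Then*
$$\|\Gamma-I-D^{-1}(\Sigma-D)D^{-1}\|\le C(\nu+\delta),\qquad \|\operatorname{Cov}(Z,y)-D^{-1}\Sigma\beta^0\|\le C\nu\|\beta^0\|.$$

*Proof.* By (8), $a_{j1}=v_j^{-1/2}+O(\nu)$ and $a_{j2}=O(\nu+|\mu_j|)$. Put $A=\operatorname{diag}(a_{j1}/\sqrt{v_j})$, so that $\|A-D^{-1}\|\le C\nu$. Since $\mathbb E[y\mid x_j,R_j]$ is affine in $x_j$, we have $\operatorname{Cov}(Z,y)=A\Sigma\beta^0$. This gives the second bound.

The terms with $r=1$ in (4) form the matrix $A(\Sigma-D)A$, which is within $C\nu$ of $D^{-1}(\Sigma-D)D^{-1}$. The terms with $r=2$ are $O(\rho_{jk}^2(\nu+\delta))$. The remaining terms sum to
$$N_{jk}=\rho_{jk}^3\,\mathbb E[Z_jZ_k'K(\rho_{jk},g_j,g_k')].$$

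Fix $j<k$, write $\rho=\rho_{jk}$, and let $\iota=|v_j-1|+|v_k-1|$. We have $\rho=\mathsf r(\theta_{jk}\sqrt{v_jv_k})$, and $\mathsf r$ is $1$-Lipschitz. Lemma 2 gives
$$|\hat\rho|\le C|\rho|,\qquad|\hat\rho-\rho|\le C(\nu+|\rho|\iota),\qquad\max(|\rho|,|\hat\rho|)\le1-c.$$
When $Z_j\ne0$ we have $|x_j|\le B$ and $|x_j-g_j|\le C(|\mu_j|+\iota)$, and likewise for $k$. On the relevant compact set, $K$ and its gradient are bounded. Including the sampling error of step 3, we obtain
$$|\hat N_{jk}-N_{jk}|\le C\rho^2(\nu+|\rho|\iota)+C|\rho|^3(\nu+\|\mu\|_\infty+\iota)\le C\rho^2(\nu+\delta).$$
Finally, $\Gamma_{jj}=1+O(\nu)$. Since $\sum_k\rho_{jk}^2\le\kappa^4$, the symmetric matrix $\Gamma-I-A(\Sigma-D)A$ has absolute row sums at most $C(\nu+\delta)$. The same bound holds for its spectral norm. ∎

## Appendix B. Proof of Theorem 2

After step 1 of Algorithm 2 we have $\hat V/\operatorname{Var}(y)\in[1/2,2]$. The new response, still denoted $y$, has bounded mean. It follows a linear model with coefficients $\beta=\beta^0/\hat V^{1/2}$ and noise variance in $[1,3]$. Moreover $\|\beta\|^2\le2\kappa$. Under (3),
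$$\min_{j\in S}|\beta_j|\ge\gamma/2,\qquad s\le C\gamma^{-2},\qquad\|\beta\|_1\le C/\gamma. \tag{9}$$

Put $b=\operatorname{Cov}(Z,y)-\Gamma\beta$. Then
$$G_t=b-\Gamma(\beta^{(t-1)}-\beta)+\zeta_t,$$
where $\zeta_t$ is centred given the past. For a fixed vector $u$, the variable $u^T\zeta_t$ is a centred average of products of two sub-Gaussian variables, by Lemma 1(a). Hence
$$|u^T\zeta_t|\le C\nu\|u\| \tag{10}$$
for any polynomial number of directions fixed before batch $t$.

Suppose the spectrum of $\Gamma$ lies in $[1/(2\kappa),2\kappa]$. Then $\|I-\eta\Gamma\|\le1-2h$, while $\phi_\tau$ is $(1+h)$-Lipschitz. For the realized $\zeta_t$, the map
$$\Phi_t(z)=\mathcal P\phi_{\tau_t}\big(z+\eta(b+\zeta_t-\Gamma(z-\beta))\big)$$
is therefore a contraction with factor $1-h$, and $\beta^{(t)}=\Phi_t(\beta^{(t-1)})$.

**Lemma 4.** *Suppose that (9) holds, the spectrum of $\Gamma$ is as above, and $\nu+\|b_S\|+\|b\|_\infty\le c\gamma$. With $\tau_t=\tau=h\gamma/4$ and $L=\lceil C\log(1/\gamma)\rceil$, Algorithm 2 returns $\operatorname{sign}(\beta)$.*

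*Proof.* Define vectors supported on $S$ by $e_0=0$ and
$$e_t=(I-\eta\Gamma_{SS})e_{t-1}+\eta(b+\zeta_t)_S.$$
For a fixed $u$, (10) gives
$$|u^Te_t|\le\eta\sum_{i\le t}\big|\langle(I-\eta\Gamma_{SS})^{t-i}u_S,\,(b+\zeta_i)_S\rangle\big|\le C\|u\|(\nu+\|b_S\|).$$
Apply this to the coordinate vectors and to the rows of $\Gamma$. The vector
$$z_t=\beta+e_{t-1}+\eta(b+\zeta_t-\Gamma e_{t-1})$$
then satisfies $\|z_t-\beta\|_\infty\le\tau$. It equals $\beta+e_t$ on $S$.

The function $\phi_\tau$ vanishes on $[-\tau,\tau]$ and is the identity where $|u|\ge(1+1/h)\tau$. Since $\gamma/2\ge(2+1/h)\tau$, we get $\phi_\tau(z_t)=\beta+e_t$. This vector has norm at most $2\|\beta\|$, so $\mathcal P$ fixes it. Thus $\beta+e_t=\Phi_t(\beta+e_{t-1})$, and contraction yields
$$\|\beta^{(L)}-\beta-e_L\|\le(1-h)^L\|\beta\|\le\tau.$$
Hence $\|\beta^{(L)}-\beta\|_\infty\le2\tau$. Every nonzero $|\beta_j|$ exceeds $4\tau$, so the signs are recovered. ∎

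*Sufficient condition.* Let $\delta_0=\max_j(|\mu_j|+|v_j-1|)$. Lemma 3 gives $\|\Gamma-\Sigma\|+\|b\|\le C(\nu+\delta_0)$. With $L+4$ equal batches, the assumption on $n$ makes $\nu=\sqrt{\ell/m}$ a small multiple of $\gamma$. Lemma 4 applies.

*Necessary condition.* Take $\Sigma=I$ and $\sigma^2=1-\gamma^2$, and let $\beta^0$ be $\gamma$ times one of the $p$ coordinate vectors. The pairwise Kullback–Leibler divergences are at most $2n\gamma^2$. By Fano's inequality, the error probability is at least $1-(2n\gamma^2+\log2)/\log p\ge1/4$.

*Estimation.* Give the first four batches size $\lfloor n/16\rfloor$, so that $\|\Gamma-\Sigma\|+\|b\|\le C\sqrt{\ell/n}$. In step 3, use sizes $m_t=\lfloor(hn/4)(1-h)^{L-t}\rfloor$, with $L$ maximal such that $m_1\ge\ell$. Take $\tau_t=C\sqrt{\ell/m_t}$, so that $\eta\|\zeta_t\|_\infty\le\tau_t$.

Since $|\phi_\tau(u)-u|\le\tau$, we have $\|\phi_{\tau_t}(\beta+\eta\zeta_t)-\beta\|\le2\sqrt s\,\tau_t$. Therefore
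$$\|\beta^{(t)}-\beta\|\le(1-h)\|\beta^{(t-1)}-\beta\|+2\sqrt s\,\tau_t+\|b\|.$$
Now $(1-h)^L\le C\ell/n$ and $\sum_t(1-h)^{L-t}\tau_t\le C\sqrt{\ell/n}$. Unrolling the recursion completes the proof. ∎

## Appendix C. Proof of Theorem 3: necessary condition

Let $k=\lfloor1/(16\gamma^2)\rfloor$ and $\alpha'=(1+\alpha)/2$. The two models are indexed by $v\in\{1,\,1+k^{-1/2}\}$.

In both, $(x_1,y)$ is centred Gaussian with unit variances and correlation $1/2$. Put $\vartheta=\sqrt{2/(3k)}\,(x_1+y)$, so that $\vartheta\sim\mathcal N(0,2/k)$. Given $(x_1,y)$, let $x_2,\dots,x_{k+1}$ be independent $\mathcal N(v\vartheta,v)$. The remaining covariates are independent standard normal and can be ignored.

The joint density is proportional to $e^{-\mathcal Q/2}$, where
$$\mathcal Q=\tfrac43(x_1^2-x_1y+y^2)+\sum_{j=2}^{k+1}(x_j-v\vartheta)^2/v.$$
The conditional law of $y$ given $x$ is thus a model (1), with
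$$\beta^0_1=-\frac{v-1}{2+v},\qquad\beta_j^0=\frac{\sqrt{3/(2k)}}{2+v}\quad(2\le j\le k+1).$$
The two supports differ. Every nonzero coefficient has size at least $1/(4\sqrt k)\ge\gamma$, so (3) holds.

The form $\mathcal Q$ is at most $8$ times the squared norm of its argument, so $\Sigma\succeq I/8$. Every unit linear combination of the covariates has variance at most $1+2v^2+v\le11$. The variances equal $1$ or $v+2v^2/k=1+O(\gamma)$.

Let $\varphi_v$ be the $\mathcal N(0,v)$ density. Mask only $x_2,\dots,x_{k+1}$, with $q_j=\alpha'\varphi_1/\varphi_v$. For small $\gamma$ we have $q_j\le\alpha'\sqrt v\le1$. For $v=1$ the mechanism is MCAR. Given $(x_1,y)$, an entry is observed at $a$ with density
$$\alpha'\varphi_1(a)\,e^{\vartheta a-v\vartheta^2/2}=\alpha'e^{-(v-1)\vartheta^2/2}\,\varphi_1(a-\vartheta).$$
In particular, Assumption 3 holds for small $\gamma$.

The observed values therefore have the same conditional law in both models. Only the probability of observation differs, by at most $\alpha'\vartheta^2/(2\sqrt k)$. Bounding each Bernoulli divergence by the $\chi^2$ divergence, the Kullback–Leibler divergence per row is at most
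$$k\cdot\frac{\mathbb E\vartheta^4}{4k(1-\alpha')}=\frac3{(1-\alpha')k^2}.$$
If $n\le(1-\alpha')k^2/6$, Pinsker's inequality bounds the total variation distance between the samples by $1/2$. One of the two error probabilities is then at least $1/4$. ∎

## Appendix D. Proof of Theorem 3: sufficient condition

Perform step 1 of Algorithm 2, and treat $x_0=y$ as an additional column. Its noise variance lies in $[1,3]$, so $(x_0,x)$ satisfies Assumption 1 with a larger constant. We extend the notation to the index $0$.

Fix a small constant $c_0$. Except in the sample size, the constants below do not depend on $c_0$. Decreasing $\gamma$ by a constant factor, we may assume $\gamma\le c_0^2$. Set
$$\nu=c_0\gamma^2,\qquad m\ge C\ell/\nu^2.$$
We use $O(\log(1/\gamma))$ batches of size $m$. The first two give the features (5) with $d=5$ and the estimates (7).

### Step 1. Screening

Let $I_k=\{j\ne k:|\tilde\theta_{jk}|\ge\nu\}$, and let $\bar\lambda_k$ be the norm of $(\tilde\theta_{jk})_{j\in I_k}$. By Lemma 2, $\tilde\theta_{jk}/\Sigma_{jk}\asymp1$ on $I_k$, and $\Sigma_{jk}=O(\nu)$ for the other $j\ne k$.

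For $k\in S$, the normal equation $\Sigma_{0k}=\sum_{j\in S}\Sigma_{jk}\beta_j$ gives $|\beta_k|\le C(\bar\lambda_k+\sqrt s\,\nu)$. By (9), $\sqrt s\,\nu\le Cc_0|\beta_k|$. Hence
$$|\beta_k|\le C\bar\lambda_k\qquad(k\in S). \tag{11}$$
So $\bar\lambda_k\ge c_1\gamma$ on $S$, for a constant $c_1\le1$. We *retain* the covariates satisfying this inequality. They include $S$, and we estimate only their means and variances.

### Step 2. Covariates with a strong partner

Suppose $|\tilde\theta_{jk}|\ge\sqrt\gamma$ for some $j$. By (6), $(\mu_j,\mu_k)$ is the critical point of $\pi_{jk}$, and
$$v_k=\psi_j/(\theta_{jk}^2-\psi_j\psi_k).$$
Both $\mu_k$ and $v_k$ are thus bounded ratios of polynomials in the coefficients of $\pi_{jk}$. The denominator is $\theta_{jk}^2(1-\rho_{jk}^2)\ge c\gamma$. Substituting $\hat\pi_{jk}$ gives
$$|\hat\mu_k-\mu_k|+|\hat v_k-v_k|\le C\nu/\gamma=Cc_0\gamma. \tag{12}$$

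### Step 3. Pooling weak partners

Fix any other retained $k$. If $\bar\lambda_k\le\sqrt\gamma$, take $J=I_k$ and call $k$ *weak*. Otherwise, choose $J\subset I_k$ greedily so that $(\tilde\theta_{jk})_{j\in J}$ has norm between $\sqrt\gamma$ and $\sqrt{2\gamma}$. In both cases, let $\lambda=\lambda_k$ be the norm of $(\tilde\theta_{jk})_{j\in J}$. Then
$$c_1\gamma\le\lambda\le\sqrt{2\gamma},\qquad\nu\le Cc_0\lambda^2,\qquad\lambda^5\le C\nu. \tag{13}$$

Put $w_j=w_{kj}=\tilde\theta_{jk}/\lambda$ on $J$, and $w_j=0$ elsewhere. Define
$$W=\sum_jw_jZ_j^{(1)},\qquad W^*=\sum_j|w_j|Z_j^{(2)}.$$
Since $\|w\|=1$ and $|w_j|\ge\nu/\lambda$ on $J$, we have $\|w\|_1\le\lambda/\nu$. So $|\mathbb EW|\le C\lambda$ by (8). By Lemma 1(a), the centred versions of $W$, $W^*$ and $W^2$ have bounded sub-exponential norms.

We apply Lemma 1(c). Its direction $e$ satisfies $e_j/(\lambda w_j)\asymp1$ on $J$. Let $F_j$ and $F_j^*$ be the conditional means of $Z_j^{(1)}$ and $Z_j^{(2)}$ given $\xi$. Let $V_j$ be the conditional variance of $Z_j^{(1)}$. Denoting derivatives in $\xi_j$ by dots, integration by parts and (8) give
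$$\mathbb E\dot F_j=v_j^{-1}+O(\nu),\qquad\mathbb E\dot F^*_j=O(\nu),\qquad\mathbb E\ddot F^*_j=v_j^{-2}+O(\nu).$$
With $Q=\sum_j|w_j|e_j^2$, it follows that
$$W_{[1]}\ge c\lambda,\qquad|W_{[2]}|\le CQ,\qquad|W^*_{[1]}|\le C\nu\lambda,\qquad W^*_{[2]}\ge cQ.$$
Differentiating $\mathbb E[W^2\mid\xi]=(\sum w_jF_j)^2+\sum w_j^2V_j$ twice gives
$$(W^2)_{[2]}=2\mathbb E\Big(\sum w_je_j\dot F_j\Big)^2+2\mathbb E\Big[\Big(\sum w_jF_j\Big)\Big(\sum w_je_j^2\ddot F_j\Big)\Big]+\sum w_j^2e_j^2\,\mathbb E\ddot V_j\ \ge\ 2W_{[1]}^2-CQ.$$

On a new batch, compute
$$\hat a=\widehat{\operatorname{Cov}}(W^2,Z_k^{(1)})\big/\widehat{\operatorname{Cov}}(W,Z_k^{(1)}).$$
By Lemma 1(c), (8) and (13), the numerator is $v_k^{-1/2}(W^2)_{[1]}+O(\lambda^2)$, and the denominator is $v_k^{-1/2}W_{[1]}+O(\lambda^2)$. Hence $|\hat a|\le C$ and $(W^2-\hat aW)_{[1]}=O(\lambda^2)$.

Set
$$T=T_k=W^2-\hat aW+C_1W^*,$$
with $C_1$ large enough to absorb the terms of order $Q$. Then
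$$\operatorname{sd}(T)\le C,\qquad|T_{[1]}|\le C\lambda^2,\qquad T_{[2]}\ge c\lambda^2. \tag{14}$$

### Step 4. Two moment equations

Let $M_u=\mathbb Ex_k^u$. For $Y\in\{W,T\}$, put $B_u(Y)=\operatorname{Cov}(Y,Z_k^{(u)})$. By Lemma 1(c),
$$\mathbb E[Y\mid x_k,R_k]-\mathbb EY=\sum_{u=0}^5A_ux_k^u+\text{remainder},$$
where the remainder is centred with $L^2$ norm $O(\lambda^6)$, and $A_u=O(\lambda^{\max(u,1)})$.

Taking expectations gives $\sum_uA_uM_u=0$. By (8) and (13), $B_u(Y)=A_u+O(\nu\lambda)$. Therefore
$$\sum_{u=0}^5B_u(Y)M_u=O(\nu\lambda). \tag{15}$$
From $W_{[1]}\ge c\lambda$ and (14), we also obtain
$$\begin{aligned}&B_1(W)\ge c\lambda,&&B_u(W)=O(\lambda^2)\quad(u\ge2),\\&B_2(T)\ge c\lambda^2,&&B_1(T)=O(\lambda^2),\qquad B_u(T)=O(\lambda^3)\quad(u\ge3).\end{aligned} \tag{16}$$

Estimate these covariances by $\hat B_u(Y)$ on a new batch. Consider a grid of mesh $\nu$ over the means and variances allowed by Assumption 1. Choose the grid point whose Gaussian moments $\tilde M_u$ minimize $\max_Y|\sum_u\hat B_u(Y)\tilde M_u|$. By (15), the minimum is $O(\nu)$.

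Put $\Delta_u=\tilde M_u-M_u$. Then $\sum_uB_u(Y)\Delta_u=O(\nu)$. Gaussian moments are polynomials in the first two, so $|\Delta_u|\le C(|\Delta_1|+|\Delta_2|)$. Since $\lambda$ is small, (16) yields
$$\lambda|\Delta_1|\le C\nu+C\lambda^2|\Delta_2|,\qquad\lambda^2|\Delta_2|\le C\nu+C\lambda^2|\Delta_1|.$$
Consequently
$$|\Delta_1|\le C\nu/\lambda,\qquad|\Delta_u|\le C\nu/\lambda^2\quad(2\le u\le5). \tag{17}$$

### Step 5. Removing the bias

Start from $M^{(0)}=\tilde M_2$, and let $L'=\lceil\log_2(1/\gamma)\rceil$. For $t=1,\dots,L'$, use a new batch, common to all $k$, to compute
$$M^{(t)}=M^{(t-1)}-\frac{\widehat{\operatorname{Cov}}(T,f_{k,t})}{\hat B_2(T)},\qquad f_{k,t}=[M^{(t-1)}]\,Z_k^{(2)}+\sum_{u\ne2}\tilde M_uZ_k^{(u)}.$$
The brackets denote clipping to a large constant interval, which makes $f_{k,t}$ a feature.

Let $\zeta_{k,t}$ be the empirical covariance minus its conditional mean, so that $|\zeta_{k,t}|\le C\nu$. As long as clipping is inactive, that conditional mean equals
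$$B_2(T)(M^{(t-1)}-M_2)+O(\nu\lambda),$$
by (15)–(17). Let $\varrho_k=1-B_2(T)/\hat B_2(T)$. By (13) and (16), $|\varrho_k|\le1/2$, and
$$M^{(t)}-M_2=\varrho_k(M^{(t-1)}-M_2)-\zeta_{k,t}/\hat B_2(T)+O(\nu/\lambda).$$
By induction $|M^{(t)}-M_2|\le C\nu/\lambda^2\le Cc_0$, so clipping is indeed inactive.

Set $\hat\mu_k=\tilde M_1$ and $\hat v_k=M^{(L')}-\hat\mu_k^2$. Unrolling the recursion gives
$$\hat\mu_k-\mu_k=O(c_0\gamma),\qquad\hat v_k-v_k=\varepsilon_k+O(c_0\gamma), \tag{18}$$
where
$$\varepsilon_k=-\sum_{t=1}^{L'}\frac{\varrho_k^{L'-t}\,\zeta_{k,t}}{\hat B_2(T_k)},\qquad|\varepsilon_k|\le C\nu/\lambda_k^2. \tag{19}$$
If $k$ is not weak, then $|\varepsilon_k|\le Cc_0\gamma$. Together with (12), this shows that (18) holds for every retained $k$, with $\varepsilon_k$ redefined as $0$ unless $k$ is weak.

### Step 6. Cancellation across covariates

**Lemma 5.** *For centred features $f_k$ and real numbers $a_k$, indexed by the weak covariates,*
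$$\operatorname{Var}\Big(\sum_ka_k\widehat{\operatorname{Cov}}(T_k,f_k)\Big)\le\frac Cm\Big[\sum_ka_k^2+\Big(\sum_k|a_k|\lambda_k\Big)^2\Big].$$

*Proof.* Bars denote centring. Expanding $\widehat{\operatorname{Cov}}$, it suffices to bound the variances of $\sum_ka_kf_k'\bar T_k$ and $\sum_ka_kf_k\bar T_k$. For the first, condition on the unprimed row and use Lemma 1(a). For the second, note that $\bar T_k$ is a combination, with bounded coefficients, of $\bar W_k$, $\bar W_k^*$ and $\bar W_k^2-\mathbb E\bar W_k^2$.

We use Lemma 1(b). When column $j$ is resampled, let $d_j$ and $d_j^\circ$ be the old minus the new values of $Z_j^{(1)}$ and $f_j$. Both are bounded. Put $a_j=0$ if $j$ is not weak. Since $w_{jj}=0$, the corresponding difference for $F=\sum_ka_kf_k\bar W_k$ is
$$a_jd_j^\circ\bar W_j+d_j\sum_ka_kw_{kj}f_k.$$
By Lemma 1(a) and $\sum_jw_{kj}^2=1$, we get $\operatorname{Var}F\le C\|a\|^2$. The same argument applies to $\bar W_k^*$. Lemma 1(c) gives $|\mathbb Ef_k\bar W_k|\le C\lambda_k$, so
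$$\mathbb EF^2\le C\|a\|^2+C\Big(\sum_k|a_k|\lambda_k\Big)^2. \tag{20}$$

For $\sum_ka_kf_k(\bar W_k^2-\mathbb E\bar W_k^2)$, the difference is
$$a_jd_j^\circ(\bar W_j^2-\mathbb E\bar W_j^2)+2d_j\sum_ka_kw_{kj}f_k\bar W_k-d_j^2\sum_ka_kw_{kj}^2f_k.$$
Bound the second moments of the outer terms by Lemma 1(a). Bound that of the middle term by (20), with coefficients $a_kw_{kj}$. Now sum over $j$, using Minkowski's inequality in the form
$$\sum_j\Big(\sum_k|a_kw_{kj}|\lambda_k\Big)^2\le\Big(\sum_k|a_k|\lambda_k\Big)^2.\qquad∎$$

Define $z_j=\sum_{k\ne j}\Sigma_{jk}\beta_k\varepsilon_k/v_k$. Only the weak $k\in S$ contribute. We claim that, except with additional probability $1/(2\ell)$,
$$\|z_S\|+\|z\|_\infty\le Cc_0\gamma. \tag{21}$$

Let $\Sigma^*_{jk}=\Sigma_{jk}\mathbf 1\{j\in I_k\cup S,\ j\ne k\}$, and define $z^*$ from $\Sigma^*$ in the same way. Then $z^*=z$ on $S$, and
$$\|z-z^*\|_\infty\le C\nu\|\beta\|_1\le Cc_0\gamma.$$
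For weak $k$, column $k$ of $\Sigma^*$ has norm at most $C(\lambda_k+\sqrt s\,\nu)\le C\lambda_k$.

Condition on the batches before Step 5. The $\zeta_{k,t}$ are martingale differences in $t$. By (19), the coefficient of $\zeta_{k,t}$ in $z_j^*$ is at most $C2^{t-L'}|\Sigma^*_{jk}\beta_k|/\lambda_k^2$ in absolute value. Apply Lemma 5 to each batch, and sum over $t$ and $j$. Minkowski's inequality and (11) give
$$\mathbb E\|z^*\|^2\le\frac Cm\Big[\sum_{k\in S\text{ weak}}\frac{\beta_k^2}{\lambda_k^2}+\|\beta\|_1^2\Big]\le\frac{Cs}m.$$
By Markov's inequality and (9),
$$\mathbb P(\|z^*\|>c_0\gamma)\le C/(m\nu^2)\le1/(2\ell).$$
This proves (21).

### Step 7. Selection

On new rows, replace each retained $x_k$ by $(x_k-\hat\mu_k)/\sqrt{\hat v_k}$, and drop the other covariates. Mark the parameters of this model with a check, so that $\check v_k=v_k/\hat v_k$ and $\check\beta_k=\beta_k\sqrt{\hat v_k}$. It satisfies Assumptions 1–3 and (9) after changing $\kappa$ and $\gamma$ by factors independent of $c_0$. Run steps 2–4 of Algorithm 2 on it.

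By (18) and (19), $\|\check D-I\|\le Cc_0$. For weak $k$ and $j\neq k$,
$$|\rho_{jk}\varepsilon_k|\le C\nu/\lambda_k\le Cc_0\gamma.$$
The quantity $\delta$ of Lemma 3 is therefore $O(c_0\gamma)$. That lemma gives $\|\Gamma-\check\Sigma\|\le Cc_0$ and
$$\big\|b-\check D^{-1}(\check\Sigma-\check D)(I-\check D^{-1})\check\beta\big\|\le Cc_0\gamma.$$
The $j$th entry of the subtracted vector is exactly
$$-\frac{\sqrt{\hat v_j}}{v_j}\sum_{k\in S\setminus\{j\}}\Sigma_{jk}\beta_k\,\frac{\hat v_k-v_k}{v_k}.$$
Substitute (18). The terms $O(c_0\gamma)$ contribute a vector of norm $O(c_0\gamma)$, since $\|\Sigma-D\|$ and $\|\beta\|$ are bounded. The terms $\varepsilon_k$ are controlled by (21). Hence
$$\nu+\|b_S\|+\|b\|_\infty\le Cc_0\gamma.$$
For $c_0$ small enough, Lemma 4 gives $\operatorname{sign}(\check\beta)$, and hence $\operatorname{sign}(\beta^0)$. The total failure probability is at most $1/n+1/(2\ell)\le1/\ell$.

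The procedure solves $O(p^2)$ convex programs in six variables to accuracy $\nu$, searches at most $p$ grids of size $O(\nu^{-2})=O(n)$, and otherwise computes empirical moments. It therefore runs in polynomial time. ∎
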